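# Constrained Resource Assignments Without Foresight: Logarithmic Competitive Ratios and the Value of Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated assignment of $n$ resources to $n$ terminals when weights are revealed phase by phase and at most $k$ terminals may be reassigned per phase. In the worst case, an online algorithm loses a factor of order $n/k$ against the off-line optimum. We determine the loss when the weight processes of the terminals are independent and stationary, with arbitrary correlations over time and across resources. A randomized algorithm that knows nothing about the distribution loses only a factor $O(\log n)$ in expectation, over every horizon of at least $n/k$ phases. This order is optimal for $k\le n/\ln n$. If $k\to\infty$ and $k=n^{o(1)}$, the optimal long-run factor is $(2+o(1))\ln n$. Moreover, with $C_\epsilon k\ln n$ reassignments per phase, an online policy that knows the distribution obtains, in the long run, a $1-\epsilon$ fraction of the off-line optimum with $k$ reassignments. For arbitrary weights fixed in advance, we prove guarantees of $O(\log n)$ and $1+\epsilon$, with the same two budgets, for the time average of the per-phase ratio. All budgets hold in every phase with probability one.

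*Keywords*: online algorithms; matchings; reconfiguration; prophet inequalities; frequency allocation

## 1. Introduction

Many systems assign resources to demands over and over while the value of each assignment drifts. In a wireless cell, the base station assigns subcarriers to terminals in every frame. Each change has to be announced on a control channel of fixed capacity. The designer must therefore decide how much signaling capacity to provide and how much effort to spend on predicting the channels.

Berger, Gross, Harks, and Tenbusch (2015) modeled this as the *online $k$-constrained bipartite matching problem*. They gave an algorithm that obtains a fraction $\lfloor k/2\rfloor/n$ of the off-line optimum, and they showed that no deterministic algorithm can guarantee more than $(k-1)/n$. On simulated fading channels, however, their methods stayed within about 20% of the off-line bound, and they inferred that prediction would add little in their system.

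This leaves open what can be guaranteed for channel models in general. We answer the question for all models in which the terminals are independent and stationary. Complete knowledge of the future is then worth at most a logarithmic factor in signaling capacity, and for some channels it is worth that much.

### 1.1. Related Work

Multistage problems with a cost or bonus for changes were studied by Gupta et al. (2014) and Bampis et al. (2019). Hard limits on reassignments appear in Shin et al. (2020) and Solomon and Solomon (2021). There the graph changes by one vertex or edge at a time, whereas here all weights may change in every phase. Prophet inequalities for matchings, such as those of Ezra et al. (2020), concern independent arrivals and irrevocable decisions.

The work closest to our worst-case results is that of Bhattacharya et al. (2023). They maintain fractional solutions of changing packing and covering problems with *total* movement within a logarithmic factor of the off-line movement, and they apply this to matchings. The present problem bounds the movement in *each* phase. This is the source of the $n/k$ barrier.

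We use several known ideas. Entropic updates with a lower bound on the coordinates are due to Herbster and Warmuth (2001). The logarithmic objective with an entropic penalty appears in Helmbold et al. (1998). We claim no novelty for the method of Lemma 1. Our first rounding procedure resembles the contention resolution schemes of Feldman et al. (2016), and the decoupling in §4.1 is an ex ante relaxation as in Alaei (2014). Our second rounding procedure uses Euler partitions (Gabow 1976), which Bhattacharya et al. (2024) also use for dynamic rounding.

### 1.2. Our Contribution and Organization

After fixing the model in §2, we give in §3 an algorithm for arbitrary weights. Its per-phase ratio to any $k$-constrained schedule is $O(\log n)$ on average over every window of at least $n/k$ phases (Theorem 1).

In §4, we show that for independent stationary terminals the same algorithm is $O(\log n)$-competitive in expected total weight (Theorem 2). A lower bound shows that the optimal factor is $\Theta(\min\{\ln n,n/k\})$. For $k\to\infty$ and $k=n^{o(1)}$, it is $(2+o(1))\ln n$ (Theorem 3 and Corollary 1).

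In §5, we enlarge the online budget to $C_\epsilon k\ln n$. The average per-phase ratio then drops to $1+\epsilon$ (Theorem 4). For independent stationary terminals with a known distribution, so does the long-run ratio of expected total weights (Theorem 5). The main step converts a budget that holds on average into one that holds in every phase, at almost no loss.

## 2. The Model

Let $E$ be the edge set of the complete bipartite graph on $n\ge2$ terminals and $n$ resources. Phase $t$ has weights $w^t\in\mathbb R_{\ge0}^E$. A *schedule* is a sequence of perfect matchings $M^0,M^1,\dots$. It is *$k$-constrained* if $|M^t\setminus M^{t-1}|\le k$ for all $t\ge1$. Let $\mathrm{Opt}_k(T)$ be the maximum of $\sum_{t=1}^Tw^t(M^t)$ over all such schedules.

An online algorithm chooses $M^t$ after seeing $w^1,\dots,w^t$. Its schedule must be $K$-constrained, and $\mathrm{Alg}(T)$ denotes its total weight. We assume $2\le k\le n$ and $K\ge k$; the original problem has $K=k$. The weights do not depend on the random choices of the algorithm. Ratios are written with the off-line value in the numerator.

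We use two elementary facts.

- **(F1)** If $M$ is a perfect matching and $N$ is a matching, some perfect matching $M'\supseteq N$ has $|M'\setminus M|\le2|N\setminus M|$. Insert each missing edge by a swap of two terminals; this removes no edge of $N$.
- **(F2)** Any permutation of the resources of $m$ terminals can be carried out in $\lceil m/(k-1)\rceil$ phases with budget $k$. List the misplaced terminals cycle by cycle and give the next $k-1$ their targets; at most one further terminal moves.

Both sides choose their own $M^0$. If the initial matching is prescribed, the algorithm can first reach its own by (F2), and our guarantees apply from then on.

**Stationary instances.** Row $i$ is the process $(w^t_{ij})_{j,\,t\in\mathbb Z}$. An instance is *stationary* if the rows are independent, each row is a stationary process, and all weights have finite mean. Rows may have different distributions, and no mixing condition is imposed.

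**Mean ratio.** For fixed weights, an interval $I$ of phases, and a schedule $M_*$, the *mean ratio* of an algorithm is
$$\frac1{|I|}\sum_{t\in I}\frac{w^t(M_*^t)}{\mathbb E\,w^t(M^t)},$$
where $0/0=0$.

We write $|x|$ for the $\ell_1$-norm. The *rise* of a sequence $x^t$ in phase $t$ is $|(x^t-x^{t-1})_+|$. Throughout, $\delta\le1/10$ is the reciprocal of an integer, and $L=\ln(n/\delta)$.

## 3. Online Matchings for Arbitrary Weights

### 3.1. A Fractional Update Rule

Fix $\theta\in(0,1]$ and let $\gamma=\delta\theta/n$. Let $X$ be the set of vectors $x\in\mathbb R^E$ with all entries at least $\gamma$ and with sum at most $\theta$ at each vertex. Let $x^0$ have all entries equal to $\gamma$, and put
$$D(x\|x')=\sum_e\bigl(x_e\ln(x_e/x'_e)-x_e+x'_e\bigr).$$
A *step with rate* $\eta_t\ge0$ chooses $x^t\in X$ to maximize $\eta_t\,w^t\!\cdot x-D(x\|x^{t-1})$. We write $A^t=w^t\!\cdot x^t$.

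**Lemma 1.** *(a) The rise of $x$ in phase $t$ is at most $\eta_tA^t$.*

*(b) Let $I$ be an interval and $\Lambda\ge1$. For $t\in I$, let $y^t\ge0$ have sum at most $1$ at each terminal and at most $\Lambda$ at each resource. Put $\sigma=(1-\delta)\theta/\Lambda$ and $F(y)=\sum_{t,t+1\in I}|(y^t-y^{t+1})_+|$. Then*
$$\sum_{t\in I}\eta_t\bigl(\sigma\,w^t\!\cdot y^t-A^t\bigr)\le\sigma L\bigl(F(y)+4\Lambda n\bigr).$$

*Proof.* Put $u^t_e=\ln(x^t_e/\gamma)\in[0,L]$ and $\Delta^t=u^t-u^{t-1}$. Note that
$$x^t_e-x^{t-1}_e\le x^t_e\Delta^t_e. \tag{1}$$

(a) If $x^t_e>x^{t-1}_e$, then $x_e^t$ can be decreased within $X$. Optimality gives $\Delta_e^t\le\eta_tw^t_e$. Apply (1) and sum over these edges.

(b) The vector $z^t=\gamma\mathbf 1+\sigma y^t$ lies in $X$. The first-order optimality condition and (1) give
$$\eta_t(w^t\!\cdot z^t-A^t)\le(z^t-x^t)\cdot\Delta^t\le z^t\!\cdot\Delta^t+|x^{t-1}|-|x^t|.$$
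Summation by parts yields $\sum_{t\in I}y^t\!\cdot\Delta^t\le L(F(y)+n)$. The remaining terms telescope to at most $\gamma n^2L+\theta n\le3\sigma\Lambda nL$. Finally, $w^t\!\cdot z^t\ge\sigma\,w^t\!\cdot y^t$. □

The *logarithmic step* with parameter $\kappa>0$ maximizes
$$\kappa\ln(w^t\!\cdot x)-D(x\|x^{t-1})$$
over $X$. If $w^t=0$, it leaves $x$ unchanged, which is a step with rate $0$. Otherwise, its optimality conditions are those of a step with rate $\kappa/A^t$. By Lemma 1, its rise is at most $\kappa$ in every phase, and
$$\sum_{t\in I}\frac{w^t\!\cdot y^t}{A^t}\le\frac{|I|}{\sigma}+\frac L\kappa\bigl(F(y)+4\Lambda n\bigr). \tag{2}$$

### 3.2. Online Algorithm and Competitive Analysis

Algorithm 1 rounds the logarithmic steps with fixed random thresholds $\tau_e$. An edge $e$ is *active* in phase $t$ if $\tau_e\le x^t_e$. It is *activated* in phase $t$ if it is active then but was not active in phase $t-1$. In phase $0$, all active edges count as activated.

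**Algorithm 1** (Online $K$-Constrained Bipartite Matching)

**Require:** A budget $K\ge2$, a parameter $\delta$, and weights revealed online.
**Ensure:** A $K$-constrained schedule.

1. With probability $\delta$, insert a heaviest edge by one swap in every phase, and skip the remaining steps.
2. Set $\theta=\delta$ and $h=\lfloor K/2\rfloor$. Set $\kappa=(1-\delta)h$ if $h\ge\delta^{-3}$, and $\kappa=\delta h$ otherwise.
3. Draw the thresholds $\tau_e$ independently and uniformly from $[0,1]$.
4. **For** $t=0,1,2,\dots$ **do**
   - If $t\ge1$, compute $x^t$ by a logarithmic step.
   - *Accept* the activation of $e$ if no other active edge meets $e$ and, for $t\ge1$, at most $h$ edges are activated in this phase.
   - Let $N^t$ consist of the active edges whose latest activation was accepted.
   - Extend $N^t$ to a perfect matching $M^t$, using (F1) if $t\ge1$.

Each phase requires one concave maximization, which we take to be solved exactly.

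**Theorem 1.** *Algorithm 1 is $K$-constrained. Let $\delta=1/10$. For all fixed weights, every $k$-constrained schedule, and every interval of at least $n/k$ phases, its mean ratio is $O(1+(k/K)\ln n)$.*

*Proof.* The set $N^t$ is a matching. Indeed, if two of its edges met, the one activated last would have been rejected. At most $h$ edges enter $N^t$ in each phase $t\ge1$, so (F1) gives the budget.

Condition on a value $\tau_e\le x^t_e$. This determines the phase $s$ in which $e$ was last activated. The other thresholds remain independent and uniform. An edge meeting $e$ is active in phase $s$ with probability at most $2\theta=2\delta$.

If $s\ge1$, the number of other activations in phase $s$ is a sum of independent indicators with mean at most $\kappa$. It reaches $h$ with probability at most $\delta$. This follows from Chebyshev's inequality if $h\ge\delta^{-3}$, and from Markov's inequality otherwise. Hence $\mathbb P(e\in N^t)\ge(1-3\delta)x_e^t$. Including Step 1, we obtain
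$$\mathbb E\,w^t(M^t)\ge(1-4\delta)A^t+\delta\max_ew^t_e. \tag{3}$$
Now apply (2) with $\Lambda=1$ to the incidence vectors of the given schedule. Here $F(y)\le k|I|$, $n\le k|I|$, and $\kappa\ge\delta K/3$. □

Randomization is necessary. Against a deterministic algorithm, give weight $1$ to the edges it has not used before and weight $0$ to all others. The algorithm earns at most $K$ per phase. By averaging, some fixed matching contains at most $1+KT/n$ of the edges used up to phase $T$. The mean ratio is therefore at least $(n-1-KT/n)/K$.

## 4. Online Matchings for Stationary Weights

### 4.1. Competitive Analysis

The mean ratio gives little importance to rare phases of very large weight. We now show that independent stationary terminals do not allow the off-line optimum to exploit this.

**Theorem 2.** *The following hold for every stationary instance.*

*(a) For $\delta=1/10$ and $T\ge n/k$, Algorithm 1 satisfies*
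$$\mathbb E\,\mathrm{Opt}_k(T)\le O\bigl(1+(k/K)\ln n\bigr)\,\mathbb E\,\mathrm{Alg}(T).$$

*(b) For every $\epsilon>0$ there are $\delta$ and $C_\epsilon$, depending only on $\epsilon$, such that for $K\ge C_\epsilon$ and $T\ge C_\epsilon n/k$,*
$$\mathbb E\,\mathrm{Opt}_k(T)\le\bigl((2+\epsilon)(k/K)\ln n+C_\epsilon\bigr)\,\mathbb E\,\mathrm{Alg}(T).$$

*Proof.* Let $\mu=\mathbb E\,\mathrm{Opt}_k(T)/T$ and $\bar w=\mathbb E\max_ew^t_e$. If $\bar w\ge\delta^3\mu$, then (3) gives $\mathbb E\,\mathrm{Alg}(T)\ge\delta^4\mu T$, which suffices. So assume $\bar w<\delta^3\mu$. We establish three claims.

**Claim 1.** *There are random resources $\pi_i^t$ such that the pairs (row $i$, $\pi_i$) are independent over $i$. With $X_i^t=w^t_{i,\pi^t_i}$, they satisfy for all $t$ and $j$*
$$\sum_i\mathbb EX^t_i=\mu,\qquad\sum_i\mathbb P(\pi^t_i=j)=1,\qquad\sum_i\mathbb P(\pi_i^t\ne\pi_i^{t+1})\le k+\frac nT.$$

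Let $\Lambda=1/\delta$. Let $n_j^t$ be the number of terminals with $\pi_i^t=j$. Put $y^t_{ij}=\min\{1,\Lambda/n^t_j\}$ if $\pi_i^t=j$, and $y_{ij}^t=0$ otherwise.

**Claim 2.** *On $I=\{1,\dots,T\}$, we have $\mathbb EF(y)\le(1+\delta)(kT+n)$.*

**Claim 3.** *For every $t$, we have $\bigl(\mathbb E\sqrt{w^t\!\cdot y^t}\bigr)^2\ge(1-7\delta)\mu$.*

Inequality (2) holds for each realization of $y$. By Claim 2, $\mathbb E\sum_tw^t\!\cdot y^t/A^t\le\rho T$, where
$$\rho=\frac2{\delta^2}+\frac L\kappa\Bigl((1+\delta)\bigl(k+\frac nT\bigr)+\frac{4n}{\delta T}\Bigr).$$
Claim 3 and the Cauchy–Schwarz inequality give
$$(1-7\delta)\mu T^2\le\Bigl(\sum_t\mathbb E\sqrt{w^t\!\cdot y^t}\Bigr)^2\le\rho T\sum_t\mathbb EA^t.$$
By (3), $\mathbb E\,\mathrm{Alg}(T)\ge(1-4\delta)(1-7\delta)\mu T/\rho$. This proves (a).

For (b), take $K\ge2\delta^{-3}$ and $T\ge n/(\delta^2k)$. Then $\kappa\ge(1-2\delta)K/2$, so
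$$\rho\le2\delta^{-2}+(2+O(\delta))(k/K)\ln(n/\delta).$$
Choose $\delta$ small enough. It remains to prove the claims.

*Proof of Claim 1.* Cut $\mathbb Z$ into blocks of length $T$ with a uniformly random offset. On each block, take an optimal $k$-constrained schedule, breaking ties by a fixed rule. By stationarity, the resulting assignment satisfies the three displayed relations. The term $n/T$ accounts for the block boundaries.

Now repeat this construction separately for each terminal $i$. Use its true row, fresh independent copies of all other rows, and a fresh offset. Let $\pi_i$ be the sequence of resources that $i$ receives. The pairs are now independent. Each has the same law as before, so the three relations persist.

*Proof of Claim 2.* A terminal that leaves a resource contributes at most $1$ to $F(y)$. Suppose that the load of a resource changes from $a$ to $a'$. The terminals that stay lose mass only if $a'>\max\{a,\Lambda\}$. They then lose at most $a'-a$ in total, which is at most the number of arrivals.

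Thus each move contributes at most $1$, plus $1$ if the new resource has load above $\Lambda$. Given row $i$ and $\pi_i$, the other terminals put expected load at most $1$ on that resource. Its load therefore exceeds $\Lambda$ with probability at most $\delta$. Now use Claim 1.

*Proof of Claim 3.* We omit the index $t$ and put $\lambda=\delta^2\mu$. By Markov's inequality, $\mathbb P(\max_iX_i>\lambda)\le\delta$. Considering the events on which exactly one $X_i$ exceeds $\lambda$, we get
$$(1-\delta)\sum_i\mathbb E[X_i;\,X_i>\lambda]\le\bar w.$$
Hence $S=\sum_iX_i\mathbf 1[X_i\le\lambda]$ has $\mathbb ES\ge(1-\delta)\mu$. By independence, $\mathbb ES^2\le\mu^2+\lambda\mu$.

Let $S'$ keep only those terms of $S$ whose resource has load at most $\Lambda$. Then $S'\le w\cdot y$. As in Claim 2, $\mathbb ES'\ge(1-2\delta)\mu$. Hölder's inequality gives
$$\bigl(\mathbb E\sqrt{S'}\bigr)^2\ge\frac{(\mathbb ES')^3}{\mathbb ES'^2}\ge\frac{(1-2\delta)^3}{1+\delta^2}\,\mu\ge(1-7\delta)\mu. \qquad\square$$

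Neither assumption can be dropped.

- *Without stationarity*, let all weights be zero before phase $T$. In phase $T$, let each terminal have weight $1$ on an independent random resource. An online algorithm earns at most $K+1$ in expectation, and the optimum earns $\Omega(n)$.
- *Without independence*, let each phase, with probability $k/(4n)$, put weight $1$ on a random perfect matching. An online algorithm earns at most $K+1$ in expectation in such a phase. By (F2), the optimum earns $n$ in a constant fraction of them.

### 4.2. A Matching Lower Bound

**Theorem 3.** *The following hold for all $K$-constrained online algorithms, even those that know the distribution, and for all sufficiently large $T$.*

*(a) For an absolute constant $c>0$, some stationary instance with weights in $\{0,1\}$ has*
$$\mathbb E\,\mathrm{Opt}_k(T)\ge c\,(k/K)\min\{\ln n,n/k\}\;\mathbb E\,\mathrm{Alg}(T).$$
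*The same factor is a lower bound on the worst-case mean ratio.*

*(b) For every $\epsilon>0$ there are $C,c'>0$ such that, for $C\le k\le n^{c'}$, some stationary instance with weights in $\{0,1\}$ has*
$$\mathbb E\,\mathrm{Opt}_k(T)\ge(2-\epsilon)(k/K)\ln n\;\mathbb E\,\mathrm{Alg}(T).$$

*Proof.* The instance has integer parameters $Q$ and $\ell$ and a probability $a$. Put
$$r=\lfloor n/(2Q)\rfloor,\qquad m=Qr,\qquad W=\lceil m/(k-1)\rceil,\qquad\beta=1/(\delta W).$$
Our choices will satisfy $2\ell\le W$ and $\beta\le1$. Form two disjoint *halves*, each with $m$ terminals and $m$ resources. Divide the resources of each half into $Q$ groups of size $r$.

In every phase, each terminal of a half independently starts a *burst* with probability $\beta$. The burst picks a uniformly random group in that half and makes all its resources *alive* for this terminal. In each later phase, each alive resource independently dies with probability $a$. The burst *spans* $\ell$ phases, after which all its resources are dead. An edge has weight $1$ if its resource is alive in the latest burst of its terminal, and weight $0$ otherwise.

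This instance is stationary. The expected number of new bursts per phase is $b=2m\beta\le2k/\delta$.

A *capture* occurs when the algorithm holds an edge of weight $1$ for the first time during the current burst of its terminal. Lifetimes are memoryless up to the cutoff, so
$$\mathbb E\,\mathrm{Alg}(T)\le\frac1a\,\mathbb E[\text{number of captures}]. \tag{4}$$

**Claim 4.** *Some $k$-constrained schedule earns at least $(1-\xi)\ell m$ in expectation in each of the consecutive windows of $W$ phases, where*
$$\xi=e^{-1/(2\delta)}+\beta\ell+\delta+r^{-1/2}+e^{-\delta r(1-a)^\ell}.$$

**Claim 5.** *The expected number of captures is at most $(K+b)T+n$.*

**Claim 6.** *The expected number of captures is at most $\bigl(K/2+b\ell(4b\ell+1)/Q\bigr)T+n\ell$.*

For (a), take $\delta=1/10$, $Q=1$, $a=1/2$, and $\ell=\lfloor\min\{W/100,\tfrac12\log_2n\}\rfloor$. If $\ell=0$ or $n$ is below a suitable constant, then $\min\{\ln n,n/k\}=O(1)$, and constant weights prove the statement. Otherwise $\xi\le1/2$. By Claim 4, the optimum earns $\Omega(k\ell)$ per phase. By (4) and Claim 5, the algorithm earns $O(K)$ per phase.

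For the mean ratio, let $R^t$ be the weight of the schedule of Claim 4 in phase $t$. It is at most the number of bursts spanning $t$, so $\mathbb E(R^t)^2=O(k^2\ell^2)$. By Hölder's inequality as in Claim 3, the time average of $\mathbb E\sqrt{R^t}$ is $\Omega(\sqrt{k\ell})$. If the mean ratio is at most $\rho$ for every realization, the Cauchy–Schwarz inequality gives $k\ell=O(\rho K)$.

For (b), take
$$a=\delta,\qquad\ell=\lfloor(1-\delta)^2\delta^{-1}\ln n\rfloor,\qquad Q=(k\ell)^3,\qquad c'=\delta/7.$$
Choose $C\ge1/\delta$ large, which also makes $n$ large. Then $Q\le n^{\delta/2}$ and $(1-a)^\ell\ge n^{\delta-1}$, so $\xi\le3\delta$. The optimum thus earns at least $(1-O(\delta))\,k\,\delta^{-1}\ln n$ per phase. Also $b\ell(4b\ell+1)/Q\le1$. By (4) and Claim 6, the algorithm earns at most $(K/2+2)/\delta$ per phase for large $T$. Choose $\delta$ small enough.

*Proof of Claim 4.* The two halves take turns. In each window, one half keeps a fixed matching, while the other is rearranged by (F2) for the next window. It remains to choose the fixed matching.

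For each terminal of that half, consider its first burst starting in the first $W-\ell+1$ phases of the window. Call it *usable* if the terminal starts no other burst during its span. A usable burst exists with probability at least $1-e^{-1/(2\delta)}-\beta\ell$.

Process the usable bursts in order of their terminals. Give each terminal a free resource that stays alive for all $\ell$ phases, if there is one. Call a burst *late* if more than $(1-\delta)r$ earlier usable bursts chose its group. The number of usable bursts in a group is binomial with mean at most $r$. Hence the expected number of late bursts per group is at most $\delta r+\sqrt r$.

A burst that is not late finds at least $\delta r$ free resources. It fails with probability at most $e^{-\delta r(1-a)^\ell}$. Each successful terminal earns at least $\ell$. Complete the matching arbitrarily within the half.

*Proof of Claim 5.* At most $n$ captures occur in phase $1$. Every later capture coincides with a change of the terminal's resource or with the start of its burst.

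*Proof of Claim 6.* Bursts that start before phase $1$ yield at most $n\ell$ captures. Consider a burst that starts in a phase $s\ge1$ and picks the group $G$. Call it *clean* if both of the following hold:

- No other burst with an overlapping span picks $G$.
- No terminal that holds a resource of $G$ in $M^{s-1}$ has a burst overlapping this span. This includes the terminal of the burst itself.

The group $G$ is independent of $M^{s-1}$, of all starting times, and of all other group choices. The expected number of other overlapping bursts is at most $2b\ell$. So the burst is unclean with probability at most $(4b\ell+1)/Q$. Every burst yields at most $\ell$ captures.

Now let terminal $i$ capture resource $j$ during a clean burst. This requires a change of $i$. The holder $i'$ of $j$ in $M^{s-1}$ must also have left $j$ during the span. Charge the capture to its own change and to the first such departure of $i'$.

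That departure is not a capture, because $i'$ has no burst at that time. It is charged only once, because it determines $j$ and the phase, and hence the clean burst. So clean bursts yield at most $KT/2$ captures. □

For $K=k$, let $V(n,k)$ be the supremum, over stationary instances, of the best long-run ratio $\limsup_T\mathbb E\,\mathrm{Opt}_k(T)/\mathbb E\,\mathrm{Alg}(T)$ that an online algorithm attains. Theorems 2 and 3, together with the $\lfloor k/2\rfloor/n$ guarantee of Berger et al. (2015, Theorem 2), give the following.

**Corollary 1.** *We have $V(n,k)=\Theta(\min\{\ln n,n/k\})$. If $k\to\infty$ and $k=n^{o(1)}$, then $V(n,k)=(2+o(1))\ln n$.*

## 5. Online Matchings with a Larger Budget

For $k\le n/\ln n$, Theorem 3 shows that a constant ratio requires $K=\Omega(k\ln n)$. We now show that a budget of this order already brings the ratio arbitrarily close to $1$.

### 5.1. Rounding with Small Loss

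A *fractional matching* is a nonnegative vector with sum at most $1$ at each vertex.

**Lemma 2.** *There is a constant $C_\delta=\exp(O(\ln^2(1/\delta)))$ with the following property. Let fractional matchings $f^0,f^1,\dots$ arrive online, with rise at most $\kappa$ in every phase, where $\kappa\ge1$. Suppose that they do not depend on the random choices of the rounding. Then they can be rounded online to a $C_\delta\kappa$-constrained schedule with $\mathbb P(e\in M^t)\ge(1-5\delta)f^t_e$ for all $e$ and $t$.*

*Proof.* Let $J=2^d$ be the least power of two with $J\ge\delta^{-3}$, and let $h=\lceil J\kappa/\delta\rceil$. An *update* is the insertion or deletion of one copy of an edge.

**Claim 7.** *One can maintain a bipartite multigraph of maximum degree at most $J$, with at most $3h$ updates in each phase $t\ge1$. Its expected number of copies of $e$ in phase $t$ is at least $(1-4\delta)Jf^t_e$.*

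**Claim 8.** *Let $0<\alpha<1$ and $s=\lceil(4/\alpha)\ln(4/\alpha)\rceil$. Let a bipartite multigraph $H$ of maximum degree at most $2\Delta$ undergo a fixed sequence of updates. One can maintain a random subgraph $H'$ of maximum degree at most $\Delta$ that contains each copy with probability at least $(1-\alpha)/2$. Each update of $H$ causes at most $3s$ updates of $H'$.*

Apply Claim 8 $d$ times in succession to the multigraph of Claim 7, with $\alpha=\delta/d$ and independent random choices. At each level, pass on deletions before insertions, and treat every insertion as a new copy.

The last graph is a matching. Each original copy survives to it with probability at least $(1-\delta)/J$. So it contains $e$ with probability at least $(1-5\delta)f^t_e$. It undergoes at most $3h(3s)^d$ updates per phase, and (F1) gives the lemma.

*Proof of Claim 7.* Take a Poisson process of intensity $(1-\delta)J$ on $E\times[0,1]$. A point $(e,\tau)$ is active in phase $t$ if $\tau\le f_e^t$, and activations are defined as in §3.2. Accept an activation if each endpoint of $e$ has at most $J$ active points and, for $t\ge1$, at most $h$ points are activated in this phase.

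Each accepted activation inserts a new copy of $e$. The copy becomes *stale* when its point first ceases to be active. If an endpoint already has degree $J$ before the insertion, first delete a stale copy there. One exists, because at most $J-1$ other points at that vertex are active.

Given a point at $(e,\tau)$, the other points form the same Poisson process (the Mecke equation; Last and Penrose 2017, Theorem 4.1). The phase of its latest activation is determined by $\tau$. Each endpoint causes a rejection with probability at most $1/(\delta^2J)\le\delta$, by Chebyshev's inequality. The limit $h$ does so with probability at most $\delta$, by Markov's inequality. The expected number of copies is thus at least $(1-\delta)(1-3\delta)Jf^t_e$.

*Proof of Claim 8.* Give each vertex $\Delta$ pairs of slots. For its lifetime, a copy occupies one slot at each endpoint, namely the first that is free at its insertion. Two copies are *linked* if they occupy paired slots. The links form paths and cycles. The cycles are even, because the links alternate between the two sides of the graph.

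On insertion, each copy is marked with probability $\alpha/2$ and receives a fair bit. Removing the marked copies leaves connected *pieces*. Discard the pieces with more than $s$ copies. In each remaining piece, keep every second copy; the bit of its oldest copy selects which of the two classes is kept.

At most one copy per pair of slots is kept, which gives the degree bound. A given copy is marked or discarded with probability at most $\alpha/2+2(1-\alpha/2)^{s/2}\le\alpha$. Otherwise it is kept with probability $1/2$. An update merges or splits pieces only at one copy. It therefore involves at most three pieces, counting both old and new ones. □

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for $K\ge C_\epsilon k\ln n$, some $K$-constrained randomized online algorithm has mean ratio at most $1+\epsilon$. This holds for all fixed weights, every $k$-constrained schedule, and every interval of at least $n/k$ phases.*

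*Proof.* Take logarithmic steps with $\theta=1$ and $\kappa=5kL/\delta$, and round them by Lemma 2. By (2), the mean ratio is at most $\bigl((1-\delta)^{-1}+\delta\bigr)/(1-5\delta)$. Choose $\delta$ small enough. □

### 5.2. Near-Optimal Total Weight for Stationary Weights

The proof of Theorem 2 loses a constant factor to conflicts between terminals, so a different idea is needed. We start from a policy that meets the budget only on average, and we slow it down. It then falls behind in a small fraction of the phases, but these may carry much of the weight.

To recover this weight, each terminal adds the conditional expectation of its shortfall, given only its own row. This addition has the same expected weight as the shortfall. By independence, it is spread evenly over time and occupies very little capacity.

**Theorem 5.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. For every stationary instance and every $K\ge C_\epsilon k\ln n$, some $K$-constrained randomized online policy, which depends on the distribution, satisfies*
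$$\mathbb E\,\mathrm{Alg}(T)\ge(1-\epsilon)\,\mathbb E\,\mathrm{Opt}_k(T)\qquad\text{for all }T\ge C_\epsilon n/k.$$

*Proof.* Let $B=\lceil n/k\rceil$ and $\mu=\mathbb E\,\mathrm{Opt}_k(B)/B$; we may assume $\mu>0$. Splitting the horizon into blocks gives $\mathbb E\,\mathrm{Opt}_k(T)\le(T+B)\mu$. It therefore suffices to earn $(1-16\delta)\mu$ in expectation in every phase $t\ge B$.

If $\bar w=\mathbb E\max_ew^t_e\ge\mu$, then inserting a heaviest edge in every phase achieves this. So assume $\bar w<\mu$.

Say that a terminal *spikes* in a phase if its largest weight exceeds $\Theta=\mu/\delta$. Let $Z_i$ be that weight if terminal $i$ spikes, and $0$ otherwise. Obtain weights $v^t$ by setting all weights of spiking terminals to zero. They form a stationary instance with entries at most $\Theta$. Its value $\mu'$, defined like $\mu$, satisfies
$$\mu-\sum_i\mathbb EZ_i\le\mu'\le\mu.$$
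Put $\kappa_0=5kL/\delta$ and $\kappa=\kappa_0/\delta^4$.

**Claim 9.** *There are fractional matchings $z^t$ and $z^t+d^t$, with $d^t\ge0$ and $d^0=0$, computed online, such that:*

1. *the rise of $z$ is at most $\kappa$ in every phase;*
2. *$\mathbb P(d^t\ne0)\le\delta^4$ and $\mathbb E|d^t-d^{t-1}|\le2\kappa_0$ for all $t\ge1$;*
3. *$\mathbb E\,v^t\!\cdot(z^t+d^t)\ge\mu'-2\delta\mu$ for all $t\ge B$.*

**Claim 10.** *There are vectors $\hat q^t\ge0$, computed online, with sum at most $2\delta$ at each vertex and rise at most $\kappa$ in every phase, such that*
$$\mathbb E\,v^t\!\cdot\hat q^t\ge(1-\delta)\,\mathbb E\,v^t\!\cdot d^t-4\delta\mu.$$

By these claims, $f^t=(1-2\delta)z^t+\hat q^t$ is a fractional matching with rise at most $2\kappa$. For $t\ge B$, it satisfies $\mathbb E\,v^t\!\cdot f^t\ge\mu'-8\delta\mu$. Lemma 2 turns it into a $2C_\delta\kappa$-constrained schedule whose expected $v$-weight is at least $\mu'-13\delta\mu$ in these phases.

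Whenever exactly one terminal spikes, we additionally swap in its heaviest edge, for that phase only. This raises the budget by at most $4$. Some terminal spikes with probability at most $\delta$. By independence, the swaps gain at least $(1-\delta)\sum_i\mathbb EZ_i$ in expectation, and $\sum_i\mathbb P(Z_i>0)\le2\delta$.

The old edge of the spiking terminal has $v$-weight zero. The displaced terminal loses at most the largest weight in the other rows, which is independent of the spiking row. So the expected loss is at most $2\delta\bar w\le2\delta\mu$. Altogether, we earn at least
$$\mu'+(1-\delta)\sum_i\mathbb EZ_i-15\delta\mu\ge(1-16\delta)\mu.$$
It remains to prove the claims.

*Proof of Claim 9.* Use consecutive blocks of $B$ phases. The first starts at a uniformly random phase in $\{1,\dots,B\}$. In each block, restart from $\gamma\mathbf 1$ and take steps for the weights $v$ with $\theta=1$ and the constant rate $\kappa_0/\mu$. Before the first block, stay at $\gamma\mathbf 1$.

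Apply Lemma 1(b) to an optimal schedule of a block, for which $F(y)+4n\le5kB$. The expected weight per phase, $\nu$, then satisfies
$$\nu\ge(1-\delta)\mu'-5kL\mu/\kappa_0\ge\mu'-2\delta\mu.$$
If $\nu>\mu$, multiply all iterates by $\mu/\nu$. Call the result $x^t$. Let $m_t$ be its rise, measured from the starting vector in the first phase of a block. By Lemma 1(a), the sum of the $m_t$ over a block has expectation at most $\kappa_0B$.

Restart $z$ together with $x$. In each phase, first lower $z$ to $\min\{z^{t-1},x^t\}$. Then raise it toward $x^t$ by a total of $\kappa$, or until it reaches $x^t$. Put $d^t=x^t-z^t$. A restart only lowers $z$, so property 1 holds.

Within a block, with $d$ starting from zero, we have
$$d^t\le d^{t-1}+(x^t-x^{t-1})_+,\qquad|d^t|\le|d^{t-1}|+m_t-\kappa\,\mathbf 1[d^t\neq0].$$
Thus a block has at most $\sum_tm_t/\kappa$ phases with $d^t\ne0$. The total variation of $d$ over the block, including its final return to zero, is at most $2\sum_tm_t$.

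A given phase occupies each position in a block with probability at most $1/B$, and with probability exactly $1/B$ if $t\ge B$. Properties 2 and 3 follow by stationarity.

*Proof of Claim 10.* Let $d_i^t$ be the part of $d^t$ at terminal $i$, and define
$$q_i^t=\mathbb E[d_i^t\mid\text{row }i],\qquad p_i^t=\mathbb P(d^t\neq0\mid\text{row }i).$$
The vector $d^t$ depends only on the random offset and on the weights up to phase $t$. Since the rows are independent, $q_i^t$ depends only on row $i$ up to phase $t$. It is therefore available online. We have $\mathbb E\,v^t\!\cdot q^t=\mathbb E\,v^t\!\cdot d^t$ and $|q_i^t|\le p_i^t$.

We first bound the sums at the terminals. Put $\tilde q^t_i=q^t_i\min\{1,\delta/|q_i^t|\}$, and $\tilde q_i^t=0$ if $q_i^t=0$. The variables $p_i^t-\mathbb Ep_i^t$ are the projections of $\mathbf 1[d^t\ne0]$ onto mutually orthogonal spaces of centered random variables. Bessel's inequality gives $\sum_i\operatorname{Var}p_i^t\le\delta^4$. Since $\mathbb Ep_i^t\le\delta/2$, Chebyshev's inequality yields
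$$\sum_i\mathbb P(p_i^t>\delta)\le4\delta^2.$$
Replacing $q$ by $\tilde q$ thus loses at most $4\delta^2\Theta=4\delta\mu$ in expected weight.

Radial retraction onto a ball is $2$-Lipschitz in any norm. By property 2 and Jensen's inequality, $\mathbb E|\tilde q^t-\tilde q^{t-1}|\le4\kappa_0$. Also, the expected sum of $\tilde q^t$ at any resource is at most $\mathbb P(d^t\ne0)\le\delta^4$.

We next enforce the bounds at the resources and on the rise. For $\tau>0$, call the pair $(e,\tau)$ active in phase $t$ if $\tau\le\tilde q_e^t$. Accept its activation in phase $s$ if two conditions hold:

- The rise of $\tilde q$ in phase $s$ is at most $\kappa$.
- The sum of $\tilde q^s$ at the resource of $e$ is at most $2\delta$.

Let $\hat q^t_e$ be the Lebesgue measure of those $\tau$ for which $(e,\tau)$ is active and its latest activation was accepted.

Then $\hat q\le\tilde q$, and the rise of $\hat q$ is at most $\kappa$. At a given resource, consider the latest activation phase $s$ among the pairs counted in $\hat q^t$. All these pairs were active in phase $s$, so their total measure is at most $2\delta$.

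Finally, fix $e=ij$ and $\tau$, and condition on row $i$. This determines $v^t_e$, whether $(e,\tau)$ is active, and the phase $s$ of its latest activation. Terminal $i$ contributes at most $\delta$ to each of the two tested quantities. The contributions of the other terminals are independent of row $i$. By Markov's inequality, the activation is rejected with probability at most
$$\frac{4\kappa_0}{\kappa-\delta}+\frac{\delta^4}{\delta}\le\delta.$$
Hence $\mathbb E\,v^t\!\cdot\hat q^t\ge(1-\delta)\,\mathbb E\,v^t\!\cdot\tilde q^t$, and the claim follows. □

## 6. Conclusions

For independent stationary terminals, we determined the loss of online $k$-constrained matching up to a constant factor for all $k$. For growing $k=n^{o(1)}$, we determined it asymptotically. A logarithmic increase in the per-phase budget removes the loss almost entirely, and for $k\le n/\ln n$ no smaller order of increase does.

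Some limits remain. The leading constant in Corollary 1 is open when $k$ is fixed or is a power of $n$. The policy of Theorem 5 needs conditional expectations under the channel distribution, and we do not claim that it is efficient. The constants in §5 are large, and none of the algorithms has been tested against the time limits of a base station. A distribution-free version of Theorem 5 is the natural next question.
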